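# How Close Is GSW Denoising to the Wiener Oracle? Exact MSE and the Optimal Oracle Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized "self-Wiener" (GSW) filter is a threshold rule designed to imitate the oracle Wiener filter. Its mean-square error (MSE) is known in the limits of low and high signal-to-noise ratio (SNR). We give its MSE at every SNR and threshold, and determine the worst-case factor by which it exceeds the oracle benchmark on signals of length $N$. We also determine the smallest factor achievable by any estimator, which is the optimal constant in the Donoho–Johnstone oracle inequality. The classical asymptotics of this constant have an error $o(\log N)$. We show that it equals an explicit two-parameter supremum up to an error of exact order $\sqrt{\log N}/N$ in complex noise and $\log N/N$ in real noise. Optimally tuned GSW misses it by an additive $1+o(1)$ and $2+o(1)$, respectively, and a modification of GSW closes this gap.

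## I. Introduction

Shrinking the coefficients of a noisy signal in an orthonormal basis is a standard approach to denoising. If the clean magnitudes were known, the best gain for each coefficient would be the Wiener gain. This unrealizable filter is a natural benchmark. Following Donoho and Johnstone [3], one measures an estimator by its *oracle constant*, the worst-case factor by which its MSE exceeds the benchmark.

The self-Wiener (SW) filter of Weiss and Nadler [2] imitates the oracle by inserting its own output into the Wiener gain. Weiss [1] recently added a tunable threshold $\lambda$, which gives the GSW filter. For a coefficient $x=\sigma\eta$ in noise of variance $\sigma^2$, the main results of [1] express the MSE as $(1-p)|x|^2+p\sigma^2+O(\sigma^2/|\eta|^2)$ at high SNR and $|x|^2+\rho_{\rm GSW}(\lambda)\sigma^2+O(|\eta|)$ at low SNR. Here $p$ is the probability of crossing the threshold, and $\rho_{\rm GSW}(\lambda)\sigma^2$ is the MSE at $x=0$.

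These two limits omit the coefficients just below the threshold, where the error is largest. They therefore do not show how far GSW is from the oracle, or whether another estimator comes closer. The classical theory is also too coarse for this comparison. In real noise, the best constant over all estimators is $(2+o(1))\log N$, and both soft and hard thresholding attain it [3]; see [4] for a regression counterpart. Refined upper bounds are available for particular rules [3], [5], including complex soft thresholding [6]. We know of no matching lower bound beyond first order.

Finer results concern the neighboring problem of sparse minimax estimation, which is related to Bickel's problem of doing well at a point [7]. The closest work is by Johnstone [8], who obtained a partial expansion of the minimax risk for nonnegative sparse vectors. Guo, Weng and Maleki [9] proved second-order minimaxity of hard thresholding, and Han [10] compared global–local posterior means at higher orders. A related oracle ratio is optimized numerically in [11].

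This paper makes three contributions.

- *MSE at all SNRs:* We give an exact formula for the MSE of GSW in complex noise. It sharpens both expansions of [1] and makes them uniform in $\lambda$.
- *Oracle constant of GSW:* We find this constant up to $o(1)$, together with the best threshold. In complex noise that threshold satisfies $\lambda^2=\log N+o(1)$.
- *Optimal constant over all estimators:* Our main result determines this constant with error $O(\log N/N)$, and hence to all orders in $1/\log N$. It yields the exact limiting suboptimality of GSW and an estimator that removes it.

Several ideas are borrowed. Priors with a small mass just below the threshold, and further mass near twice that location, come from sparse minimax theory [7], [8]. The same theory suggests the second-order term of our expansion. Certifying a prior by locating the maxima of the risk of its Bayes rule is also classical (e.g., [12]).

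Section II sets up the problem, Section III states the results, Section IV compares several rules, and Section V concludes. Full proofs are in the appendices.

## II. Problem Formulation

We observe
$$\mathbf y=\mathbf x+\sigma\boldsymbol\xi,\tag{1}$$
where $\mathbf x$ is an unknown deterministic vector of length $N$ and $\sigma>0$ is known. In the complex case, indexed by $d=2$, the $\xi_n$ are independent $\mathcal{CN}(0,1)$. In the real case, indexed by $d=1$, they are independent $\mathcal N(0,1)$. Put $z_n\triangleq y_n/\sigma$ and $\eta_n\triangleq x_n/\sigma$, so that $|\eta_n|^2$ is the SNR of the $n$-th entry.

Let $\mathsf{MSE}(\mathbf x,\widehat{\mathbf x})\triangleq\mathbb E\|\widehat{\mathbf x}-\mathbf x\|_2^2$. The oracle multiplies $y_n$ by $|\eta_n|^2/(1+|\eta_n|^2)$, and its MSE is
$$\mathsf{MMSE}(\mathbf x)\triangleq\sigma^2\sum_{n=1}^N\frac{|\eta_n|^2}{1+|\eta_n|^2}.\tag{2}$$
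As in [3], the oracle constant of an estimator and the optimal constant are
$$\Lambda_N(\widehat{\mathbf x})\triangleq\sup_{\mathbf x}\frac{\mathsf{MSE}(\mathbf x,\widehat{\mathbf x})}{\sigma^2+\mathsf{MMSE}(\mathbf x)},\qquad \Lambda_N^*\triangleq\inf_{\widehat{\mathbf x}}\Lambda_N(\widehat{\mathbf x}).\tag{3}$$
The infimum is over all measurable functions of $\mathbf y$, whether or not they act componentwise.

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $Q\triangleq1-\Phi$, and $I_0,I_1$ for the modified Bessel functions. The letter $C$ denotes an absolute constant that may change between occurrences.

## III. GSW Filtering and the Wiener Oracle

We first define the two estimators under study. We then analyze the MSE of one entry, and finally the oracle constants.

### A. Definitions and Intuition

For $\lambda\ge2$, the GSW estimator [1] is
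$$\widehat x_{n,\rm GSW}\triangleq y_n\,g(|z_n|)\,\mathbf 1\{|z_n|>\lambda\},\qquad g(r)\triangleq\tfrac12\big(1+\sqrt{1-4r^{-2}}\big).\tag{4}$$

To treat both noise models together, let $R_n\triangleq\sqrt d\,|z_n|$. If $\sqrt d\,|\eta_n|=m$, then $R_n$ has density
$$f_m(R)\triangleq c_dR^{d-1}e^{-(R^2+m^2)/2}\,\Omega(mR),\tag{5}$$
where $(c_d,\Omega)=(\sqrt{2/\pi},\cosh)$ for $d=1$ and $(1,I_0)$ for $d=2$. Put $A\triangleq\Omega'/\Omega$.

Given large parameters $\mu<\tau$, let $T\triangleq\mu+\tau-6/\tau$. We define the *stepped GSW* estimator by
$$\widehat x_{n,\rm step}\triangleq y_n\cdot\begin{cases}\dfrac{\mu\,\Omega'(\mu R_n)}{R_n\,[\Omega(\mu R_n)+\Omega(\mu\tau)]},&R_n\le T,\\[2ex] g(|z_n|),&R_n>T.\end{cases}\tag{6}$$
On the scale of $R_n$, its output magnitude rises smoothly from about $0$ to about $\mu$ as $R_n$ crosses $\tau$. It stays near $\mu$ up to $T$ and follows GSW afterwards. The hardest signals have mostly zero entries and a few entries of magnitude $\mu$, and the first branch is the posterior mean for such signals. The second branch protects strong entries.

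### B. MSE at All SNRs

Let $\mathsf{MSE}_n\triangleq\mathbb E|\widehat x_{n,\rm GSW}-x_n|^2$ and $p_n\triangleq\Pr(|z_n|>\lambda)$.

**Proposition 1 (Exact MSE).** *In complex noise, for all $\eta_n$ and all $\lambda\ge2$,*
$$\mathsf{MSE}_n=(1-p_n)|x_n|^2+\sigma^2(p_n+\Gamma_n+\Delta_n),\tag{7}$$
*where*
$$\begin{aligned}\Gamma_n&\triangleq\lambda e^{-|\eta_n|^2-\lambda^2}\Big[\sqrt{\lambda^2-4}\,I_0(2\lambda|\eta_n|)-|\eta_n|I_1(2\lambda|\eta_n|)\Big],\\ \Delta_n&\triangleq\mathbb E\big[q(|z_n|^2);\,|z_n|>\lambda\big],\qquad q(t)\triangleq\frac{t-\sqrt{t^2-4t}}2+\frac{t-2}{\sqrt{t^2-4t}}-2.\end{aligned}\tag{8}$$
*The last term satisfies*
$$0<\sigma^2\Delta_n\le\frac{C\,\mathsf{MSE}_n}{|\eta_n|^2+\lambda^2}.\tag{9}$$
*Moreover, uniformly in $\lambda$,*
$$\mathsf{MSE}_n/\sigma^2=1+|\eta_n|^{-2}+5|\eta_n|^{-4}+O(|\eta_n|^{-6}),\qquad|\eta_n|\ge2\lambda,\tag{10}$$
$$\mathsf{MSE}_n/\sigma^2=\rho_{\rm GSW}(\lambda)+(1+\rho_1(\lambda))|\eta_n|^2+O(|\eta_n|^4),\qquad|\eta_n|\le1,\tag{11}$$
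*with $\rho_1(\lambda)\triangleq\int_{\lambda^2}^\infty t\,[(t-1)g(\sqrt t)^2-2g(\sqrt t)]e^{-t}\,dt$.*

*Proof sketch.* We condition on $|z_n|$ and integrate by parts, which is a radial form of Stein's identity [13]. The boundary terms give $\Gamma_n$. See Appendix A. ∎

By (9), dropping $\Delta_n$ leaves a closed form with relative error $O(1/(|\eta_n|^2+\lambda^2))$, including near the threshold.

**Remark 1 (High-SNR gap).** By (10), GSW is slightly worse than least squares at high SNR, and its gap to the oracle is asymptotically $2\sigma^2/|\eta_n|^2$. This is twice the approximation in [2, Eq. (40)], which omits a remainder of the same order.

### C. Oracle Constants

Define
$$H(\tau)\triangleq\max_{m\ge0}m^2\Phi(\tau-m),\qquad \nu^2\triangleq\begin{cases}2\log N,&d=2,\\2\log N-\log(\pi\log N),&d=1.\end{cases}\tag{12}$$
Lemma 1 in Appendix B shows that, as $\tau\to\infty$,
$$H(\tau)=(\tau-a_\tau)^2\Phi(a_\tau)+o(1),\qquad a_\tau\triangleq\sqrt{\log(\tau^2/8\pi)}.\tag{13}$$

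#### 1) The GSW filter

**Proposition 2 (Oracle constant of GSW).** *If $N,\lambda\to\infty$ with $\lambda^2=o(N)$, then*
$$\Lambda_N(\widehat{\mathbf x}_{\rm GSW})=\max\Big\{N\rho_{\rm GSW}(\lambda),\ \frac{H(\sqrt d\lambda)+1}{d}\Big\}+o(1).\tag{14}$$
*Over all thresholds,*
$$\inf_{\lambda\ge2}\Lambda_N(\widehat{\mathbf x}_{\rm GSW})=\frac{H(\nu)+1}{d}+o(1).\tag{15}$$
*The choice $d\lambda^2=\nu^2+\nu^{-1/2}$ attains (15), and every choice attaining it satisfies $d\lambda^2=\nu^2+o(1)$.*

*Proof sketch.* The worst entries are either zero or lie in a narrow window below the threshold. These give the two terms of (14), and the best threshold balances them. See Appendix B. ∎

#### 2) All estimators

Let $w(m)\triangleq m^2/(d+m^2)$, and for $\epsilon,\mu>0$ define
$$\begin{aligned}B(\epsilon,\mu)&\triangleq\epsilon\mu^2\Big(1-\int_0^\infty\frac{\epsilon f_\mu(R)^2A(\mu R)^2}{f_0(R)+\epsilon f_\mu(R)}\,dR\Big),\\ J(\epsilon,\mu)&\triangleq\frac{B(\epsilon,\mu)}{(1+\epsilon)/N+\epsilon w(\mu)},\qquad L_N\triangleq\frac1d\sup_{\epsilon,\mu>0}J(\epsilon,\mu).\end{aligned}\tag{16}$$
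The following is our main result.

**Proposition 3 (Optimal oracle constant).** *Let $\beta_N\triangleq(\log N)^{(3-d)/2}/N$. For all large $N$, the stepped GSW estimator with the parameters chosen in Appendix C satisfies*
$$L_N+C^{-1}\beta_N\ \le\ \Lambda_N^*\ \le\ \Lambda_N(\widehat{\mathbf x}_{\rm step})\ \le\ L_N+C\beta_N.\tag{17}$$
*Furthermore,*
$$\Lambda_N^*=\frac{H(\nu)-1}{d}+o(1),\qquad \inf_{\lambda\ge2}\Lambda_N(\widehat{\mathbf x}_{\rm GSW})=\Lambda_N^*+\frac2d+o(1).\tag{18}$$

*Proof sketch.* The quantity $B$ is a Bayes risk, which gives $\Lambda_N^*\ge L_N$. At the optimal $(\epsilon,\mu)$, the risk of the Bayes rule is tangent to the oracle bound. A concavity estimate extends this tangency to an inequality on the whole critical window. Switching to GSW beyond $T$ controls the stronger signals at a cost $O(\beta_N)$. Adding one more magnitude to the prior shows that this cost is unavoidable. See Appendix C. ∎

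In particular,
$$\Lambda_N^*=\frac2d\Big[\log N-(1+o(1))\sqrt{2\log N\log\log N}\Big].$$
By (18), GSW reproduces every diverging term of the optimal constant.

**Remark 2 (Other oracles).** The proofs also cover the keep-or-kill oracle of [3] and the support oracle of [4]. For these, the summand in (2) is $\min(|\eta_n|^2,1)$ or $\mathbf 1\{\eta_n\ne0\}$. One takes $w(m)=\min(m^2/d,1)$ or $\mathbf 1\{m>0\}$ in (16), and replaces $H$ by $H-d$ in (14), (15) and (18). The bounds (17) and the gap $2/d$ are unchanged. For example, the best constant in the original real-valued inequality of [3] is $H(\nu)-2+o(1)$.

**Remark 3 (Hard thresholding).** Above the threshold, Appendix B uses only $1-2r^{-2}\le g(r)\le1$. Hence (15) also holds for hard thresholding.

## IV. Comparison with Classical Rules

The table lists oracle constants in complex noise as $N\to\infty$.

| Estimator | Oracle constant |
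|---|---|
| Least squares | $N$ |
| SW [2] | at least $\rho_{\rm GSW}(2)N$ |
| GSW with $\lambda=1.1\sqrt{2\log N}$, the choice in [1] | $(2.42+o(1))\log N$ |
| Soft thresholding, any threshold | at least $\Lambda_N^*+(1+o(1))\sqrt{2\log N\log\log N}$ |
| GSW, best threshold | $\Lambda_N^*+1+o(1)$ |
| Stepped GSW | $\Lambda_N^*+O(\sqrt{\log N}/N)$ |

The first two rows follow from $\mathbf x=\mathbf 0$, and the GSW rows from Propositions 2 and 3.

For soft thresholding at $\lambda$, the normalized MSE at zero is $\int_0^\infty2te^{-(\lambda+t)^2}dt\sim e^{-\lambda^2}/(2\lambda^2)$, and it decreases in $\lambda$. If $\lambda^2\le\log N-3\log\log N$, the constant is therefore at least $(\frac12+o(1))\log^2N$. For larger thresholds, letting all $|\eta_n|\to\infty$ gives the lower bound $(1+\lambda^2)/(1+1/N)\ge\log N-3\log\log N$. This proves the remaining row.

These comparisons are asymptotic. The $o(1)$ terms decay slowly, and we do not claim that (18) is numerically accurate at moderate $N$.

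## V. Conclusion

We extended the two limiting MSE formulas for GSW to an exact formula at all SNRs, and computed the worst-case distance of GSW from the Wiener oracle. The optimal oracle constant reduces, with error of exact order $\beta_N$, to a maximization over two scalars. Tuned GSW exceeds it by $2/d+o(1)$, and stepped GSW attains it up to $O(\beta_N)$. Explicit finite-$N$ versions of these bounds are not addressed here.

## Appendix A: Proof of Proposition 1

Drop the index $n$. Put $s=|\eta|^2$, $\ell=\lambda^2$ and $M=\mathsf{MSE}/\sigma^2$, and define
$$f(t)=e^{-s-t}I_0(2\sqrt{st}),\qquad h(t)=\sqrt{st}\,e^{-s-t}I_1(2\sqrt{st}).$$
Then $f$ is the density of $|z|^2$, and $h(t)=f(t)\,\mathbb E[\Re(\eta^*z)\mid|z|^2=t]$. Writing $g$ for $g(\sqrt t)$,
$$M=s+\int_\ell^\infty(tg^2f-2gh)\,dt.\tag{19}$$

*Exact formula.* The identities $I_0'=I_1$ and $(uI_1(u))'=uI_0(u)$ give $h=t(f+f')$ and $h+h'=sf$. With $\psi(t)=\sqrt{t^2-4t}$, it follows that
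$$tg^2=\frac{t+\psi}2-1,\qquad 2gh=h+\psi(f+f'),\qquad\int_\ell^\infty h=sp+h(\ell).$$
Insert these into (19) and integrate $\psi f'$ by parts. This is valid also for $\ell=4$, since $\psi'$ is locally integrable. We obtain
$$M=(1-p)s+\psi(\ell)f(\ell)-h(\ell)+\int_\ell^\infty\Big(\frac{t-\psi}2-1+\psi'\Big)f\,dt,$$
which is (7). Note that $q=(1/g-1)+(\psi'-1)>0$. It is integrable on $(4,5)$, and for $t\ge5$,
$$q(t)=t^{-1}+4t^{-2}+O(t^{-3}).\tag{20}$$

*High SNR.* Let $s\ge4\ell$, so that $s\ge16$. Since $\Pr(|\xi|>u)=e^{-u^2}$ and $I_j(u)\le e^u$, we have $1-p\le e^{-s/4}$ and $|\Gamma|\le se^{-s/4}$. Also $f(t)\le e^{-(\sqrt s-\sqrt t)^2}\le e^{-s/16}$ on $(4,5)$. Hence the event $|\xi|>|\eta|/4$ contributes $O(e^{-s/16})$ to $\Delta$.

On the complement, $|z|\ge3|\eta|/4>\lambda$ and (20) applies. The averages of $|z|^{-2}$ and $|z|^{-4}$ over the phase of $\xi$ are
$$\frac1{s-|\xi|^2}\qquad\text{and}\qquad\frac{s+|\xi|^2}{(s-|\xi|^2)^3}.$$
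Expanding them and using $\mathbb E|\xi|^2=1$ gives $\Delta=s^{-1}+5s^{-2}+O(s^{-3})$. This proves (10).

*Uniform bound.* We claim that $\Delta\le Cp/(s+\ell)$. For $s\ge4\ell$ this follows from the last expansion, since $p\ge1/2$. For $s\le4\ell$ and $\ell\ge5$ it follows from (20). In the remaining compact range, $\Delta$ is bounded and $p$ is bounded away from zero.

Next rotate so that $\eta$ is real, and keep only the imaginary part of the error. Since $g\ge1/2$,
$$M\ge\tfrac14\,\mathbb E\big[(\Im\xi)^2\,\mathbf 1\{|z|>\lambda\}\big]\ge p/8.$$
The last step holds because, given $\Re\xi$, both factors increase with $|\Im\xi|$ and are therefore positively correlated. This proves (9).

*Low SNR.* For $s\le1$, the power series of $I_0$ and $I_1$ bound the second $s$-derivatives of $f$ and $h$ by $C(1+t)^2e^{2\sqrt t-t}$. Up to $s^2$ times this bound, $f=e^{-t}(1+s(t-1))$ and $h=ste^{-t}$. Substitution in (19) gives (11). ∎

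## Appendix B: Proof of Proposition 2

### Notation and basic estimates

Identify $\mathbb C$ with $\mathbb R^2$ and multiply each entry by $\sqrt d/\sigma$. One coordinate becomes $u=\theta+v$ with $v\sim\mathcal N(0,\mathbf I_d)$. Let $R=|u|$ and $m=|\theta|$. By rotation we take $\theta=me_1$, so $R\ge m+v_1$ and $|R-m|\le|v|$.

Here and in Appendix C, inequalities are asserted for large $\tau$, and error terms are uniform over the stated ranges. We use only the following properties of $w$:
$$w(0)=0,\qquad\frac{m^2}{d+m^2}\le w(m)\le1,\qquad\frac1{w(m)}=1+\frac\kappa{m^2}\ \ (m\ge2).\tag{21}$$
The Wiener oracle has $\kappa=d$, and the oracles of Remark 2 have $\kappa=0$.

We need two standard facts:
$$\max(0,1-1/t)\le A(t)\le\min(1,t)\qquad(t>0),\tag{22}$$
$$f_m(R)=(R/m)^{(d-1)/2}\varphi(R-m)\big[1+O(1/(mR))\big]\qquad(mR\ge1).\tag{23}$$
Both are elementary for $d=1$. For $d=2$, (23) is the usual expansion of $I_0$, and (22) follows from the bounds of Amos [14]:
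$$\frac{t}{1+\sqrt{1+t^2}}\le\frac{I_1(t)}{I_0(t)}\le\frac{t}{\frac12+\sqrt{\frac14+t^2}}.$$
Integrating (23), for $m\asymp\tau$ and $1\le a=O(\sqrt{\log\tau})$, gives
$$\Pr\nolimits_m(R>m+a)=Q(a)+\frac{d-1}{2m}\varphi(a)+O\big(a\varphi(a)/\tau^2\big).\tag{24}$$

A *profile* $b$ defines the rule $\delta(u)=b(R)u/R$. Since $\mathbb E_m[u_1/R\mid R]=A(mR)$, its risk is
$$\begin{aligned}r(b,m)&=\mathbb E_m\big[m^2-2mbA(mR)+b^2\big]\\&=\mathbb E_m\big[(b-m)^2+2mb(1-A(mR))\big].\end{aligned}\tag{25}$$
If $0\le b\le R$, the last term inside the expectation is at most $2$, by (22). Applied to all entries, the rule satisfies
$$d\,\Lambda_N=\sup_{m\ge0}\frac{r(b,m)}{1/N+w(m)}.\tag{26}$$
Summing over entries gives "$\le$", and taking all entries equal gives "$\ge$".

The *window* consists of the points $m=\tau-a$ with $a\in\mathcal I_\tau\triangleq[\sqrt{\log\tau},\sqrt{3\log\tau}]$. We write $k\triangleq\tau\varphi(a)$. On $\mathcal I_\tau$ it decreases from order $\tau^{1/2}$ to order $\tau^{-1/2}$, and it equals $2$ at $a_\tau$.

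**Lemma 1.** *Equation (13) holds, and $H'(\tau)=(2+o(1))\tau$. If $c$ is bounded and*
$$F(a)=(\tau-a)^2\Phi(a)+ck+o(1+k)\quad\text{on }\mathcal I_\tau,$$
*then $\sup_{\mathcal I_\tau}F=H(\tau)+2c+o(1)$, and $F\le H(\tau)-\tau$ at both endpoints.*

*Proof.* Let $F_c=(\tau-a)^2\Phi(a)+ck$. Using $Q(a)\le k/\tau$,
$$F_c'(a)=\tau(k-2)+O\big((1+k)\sqrt{\log\tau}\big).$$
Every maximizer is therefore interior and has $k-2=O(\sqrt{\log\tau}/\tau)$. Since $(\log k)'=-a$, it lies within $O(1/\tau)$ of $a_\tau$. Between these two points $F_c'=O(\sqrt{\log\tau})$, so
$$\max F_c=F_0(a_\tau)+2c+o(1).$$

The function $m^2\Phi(\tau-m)$ is strictly log-concave, so the interior maximum of $F_0$ equals $H(\tau)$. This proves (13). At the maximizing $m$, the envelope theorem and stationarity give
$$H'(\tau)=m^2\varphi(\tau-m)=2m\Phi(\tau-m)\sim2\tau.$$

For each fixed $\gamma>0$, eventually $F_{c-\gamma}-\gamma\le F\le F_{c+\gamma}+\gamma$. Letting $\gamma\to0$ gives the supremum.

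Finally, $H(\tau)=\tau^2-(2+o(1))\tau\sqrt{2\log\tau}$. The values of $F$ at the left and right endpoints are at most $\tau^2-\tau^{3/2-o(1)}$ and $\tau^2-(2+o(1))\tau\sqrt{3\log\tau}$, respectively. ∎

**Lemma 2.** *Let $0\le b(R)\le R$.*

*(a) If $b\le e^{-\tau/4}$ on $[0,\tau-1]$, then $r(b,m)\le r(b,0)+(H(\tau)-\tau)w(m)$ for $m\le\tau-\sqrt{3\log\tau}$.*

*(b) Suppose $R-b(R)\le\tau+1$ everywhere, $m\ge\tau/2$, and $\Pr_m(R-b(R)\le3\tau/4)\ge\tau^{-2/3}$. Then $r(b,m)\le(H(\tau)-\tau)w(m)$.*

*Proof.* (a) By (25), $r(b,m)\le m^2+\mathbb E_mb^2$. For $m\le1$, we have
$$f_m/f_0\le\cosh(mR)\le1+m^2\cosh R,\qquad\mathbb E_0[b^2\cosh R]\le1/\tau.$$
For $m\ge1$,
$$\mathbb E_mb^2\le e^{-\tau/2}+m^2\,\mathbb E\big[(1+|v|)^2;\,|v|\ge\sqrt{3\log\tau}-1\big]\le m^2/\tau.$$
In both cases $r(b,m)-r(b,0)\le(1+1/\tau)(m^2+d)\,w(m)$. The coefficient of $w(m)$ is at most $\tau^2-2\tau\sqrt{3\log\tau}+O(\tau)\le H(\tau)-\tau$.

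(b) The hypotheses give $\mathbb E_m(R-b)^2\le(\tau+1)^2-\frac7{16}\tau^{4/3}$. Since $|\delta-\theta|\le|v|+(R-b)$, Minkowski's inequality yields
$$r(b,m)\le\tau^2-\tfrac7{16}\tau^{4/3}+O(\tau).$$
The claim follows because $1/w(m)=1+O(\tau^{-2})$. ∎

### Application to GSW

Let $\tau=\sqrt d\lambda$. The GSW profile is $b=G\,\mathbf 1\{R>\tau\}$, where
$$G(R)\triangleq\tfrac12\big(R+\sqrt{R^2-4d}\big),\qquad0\le R-G(R)\le2d/R.$$
Lemma 2(a) applies below the window. Lemma 2(b) applies above it, because there $\Pr_m(R>\tau)\ge Q(\sqrt{\log\tau})\ge\tau^{-2/3}$.

In the window, (24) gives
$$m^2\Pr\nolimits_m(R\le\tau)=m^2\Phi(a)-\tfrac{d-1}2k+o(k).\tag{27}$$
The event $R>\tau$ adds at most $\mathbb E[(1+|v|)^2;|v|>a]=o(1)$ to the risk. Since $r/m^2\to1$, (21) gives $r/w=r+\kappa+o(1)$. By Lemma 1, the supremum of $r/w$ over the window is
$$H(\tau)+\kappa+1-d+o(1).\tag{28}$$
Including $1/N$ in the denominator multiplies (28) by a factor between $(1+2/N)^{-1}$ and $1$. At $m=0$ the ratio in (26) is $Nr(b,0)=dN\rho_{\rm GSW}(\lambda)$. These facts prove (14).

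Now write $\tau^2=\nu^2+\zeta$. For $|\zeta|\le1$, the definition of $\nu$ gives
$$Nf_0(\tau)=\tau e^{-\zeta/2}\big[1+O(\nu^{-2}\log\nu)\big].\tag{29}$$
Also $r(b,0)=\tau f_0(\tau)(1+O(\tau^{-2}))$. Hence
$$Nr(b,0)=\nu^2e^{-\zeta/2}+O(\log\nu).$$

At $\zeta=0$ this exceeds $H(\nu)+\nu$. As $r(b,0)$ decreases in $\tau$, no $\tau\le\nu$ can attain (15). At $\zeta=\nu^{-1/2}$ it is below $H(\nu)-\nu$, so this choice attains the right side of (15).

For all $\tau>\nu$, the window gives the lower bound (28) divided by $1+2/N$. By Lemma 1, $H(\tau)\ge H(\nu)+(1-o(1))\zeta$. This proves (15) and shows that $\zeta\to0$ is necessary. ∎

## Appendix C: Proof of Proposition 3

We keep the notation of Appendix B. For a finite measure $\Pi$ on $\mathbb R^d$ with bounded support, let $\mathcal B(\Pi)\triangleq\inf_\delta\int\mathbb E_\theta|\delta-\theta|^2\,d\Pi$.

Draw the $N$ entries independently from the normalized $\Pi$, and average the inequality defining (3). The posterior mean acts componentwise, so every estimator has average risk at least $N\mathcal B(\Pi)/\Pi(\mathbb R^d)$. Therefore
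$$d\,\Lambda_N^*\ge\frac{\mathcal B(\Pi)}{\int(1/N+w(|\theta|))\,d\Pi}.\tag{30}$$

Let $U_\mu$ be the uniform law on $\{|\theta|=\mu\}$, and take $\Pi=U_0+\epsilon U_\mu$. Its Bayes rule has profile
$$b_0(R)=\mu A(\mu R)S(R),\qquad S\triangleq\frac{\epsilon f_\mu}{f_0+\epsilon f_\mu}.$$
By (25), $\mathcal B(\Pi)=B(\epsilon,\mu)$. Thus $\Lambda_N^*\ge L_N$.

### Step 1: Choice of the parameters

Parametrize $\epsilon=f_0(\tau)/f_\mu(\tau)$. Then $S=\Omega(\mu R)/[\Omega(\mu R)+\Omega(\mu\tau)]$, and $b_0$ is the first branch of (6). Consider the compact set
$$\tau^2=\nu^2+\zeta,\quad|\zeta|\le1,\qquad\mu=\tau-a,\quad a\in\mathcal I_\tau.$$
Let $K$ be the maximum of $J$ on this set. The parameters of the stepped estimator are any pair $(\mu,\tau)$ attaining it.

We first estimate $J$ throughout the set. The log-odds of $S$ equal $\int_\tau^R\mu A(\mu t)\,dt$. They increase in $R$, and they equal $(1+o(1))\tau(R-\tau)$ for $|R-\tau|\le1$. Hence
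$$|S(R)-\mathbf 1\{R>\tau\}|\le e^{-\tau\min(|R-\tau|,1)/2}.\tag{31}$$
Together with (22), this gives
$$0\le b_0\le\min(\mu,R),\quad b_0\le e^{-\tau/4}\ \ (R\le\tau-1),\quad b_0\ge\mu-\tfrac1\tau\ \ (R\ge\tau+1).\tag{32}$$

We have $B/\epsilon=\mu^2(1-\mathbb E_\mu[SA(\mu R)^2])$. By (22) and (31),
$$\mathbb E_\mu[S(1-A(\mu R)^2)]\le e^{-\tau/2}+C\tau^{-2}\Pr\nolimits_\mu(R>\tau-1)=o(\tau^{-2}).$$
Substituting $R=\tau+t/\tau$, we also get
$$\mathbb E_\mu[S-\mathbf 1\{R>\tau\}]=O(e^{-\tau/2})+\frac k{\tau^2}\int_{-\tau}^{\tau}\big(S(\tau+\tfrac t\tau)-\mathbf 1\{t>0\}\big)\frac{f_\mu(\tau+t/\tau)}{\varphi(a)}\,dt.$$
By (23) and (31), the integrand is dominated by $Ce^{-|t|/4}$. Along any sequence of parameters in the set, it converges to $(1+e^{-t})^{-1}-\mathbf 1\{t>0\}$, which is odd. The integral therefore tends to zero uniformly. With (27), we obtain
$$B/\epsilon=\mu^2\Phi(a)-\tfrac{d-1}2k+o(1+k)=(1+o(1))\tau^2.$$

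By (21), (23) and (29), the denominator of $J$ divided by $\epsilon$ is
$$w(\mu)+\frac1N+\frac{f_\mu(\tau)}{Nf_0(\tau)}=1+\frac{ke^{\zeta/2}-\kappa+o(1+k)}{\tau^2}.\tag{33}$$
Consequently,
$$J=\mu^2\Phi(a)+\kappa-\big(\tfrac{d-1}2+e^{\zeta/2}\big)k+o(1+k).$$
By Lemma 1, the maximum over $a$ is interior and equals
$$H(\nu)+\kappa+1-d+\zeta-2e^{\zeta/2}+o(1).$$
The function $\zeta-2e^{\zeta/2}$ has its unique maximum, $-2$, at zero. Every maximizing pair is thus interior and has $\zeta\to0$. We fix such a pair from now on, and record that
$$K=H(\nu)+\kappa-1-d+o(1),\qquad H(\tau)-4\le K\le H(\tau).\tag{34}$$

### Step 2: Tangency

Let $D(m)\triangleq r(b_0,m)-K(1/N+w(m))$. Since $B$ is a minimum over rules, for all $\epsilon',\mu'>0$,
$$D(0)+\epsilon'D(\mu')\ \ge\ B(\epsilon',\mu')-K\big[(1+\epsilon')/N+\epsilon'w(\mu')\big],\tag{35}$$
with equality at $(\epsilon,\mu)$.

The map $(\mu,\tau)\mapsto(\mu,\epsilon)$ is a local diffeomorphism, because $\epsilon=e^{\mu^2/2}/\Omega(\mu\tau)$ has a negative $\tau$-derivative. By Step 1, the right side of (35) therefore has a local maximum, equal to zero, at $(\epsilon,\mu)$. Both sides are differentiable, so the left side and its gradient also vanish there. That is,
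$$D(0)=D(\mu)=D'(\mu)=0.\tag{36}$$

### Step 3: Concavity in the window

Let $\delta$ be the rule with profile $b_0$, and let $m$ lie in the window. Differentiate $r(b_0,m)=m^2-\mathbb E_m[2m\delta_1-|\delta|^2]$ twice, placing the derivatives on the Gaussian density. This gives
$$r''=2-\mathbb EW,\qquad W\triangleq4\delta_1v_1+(2m\delta_1-|\delta|^2)(v_1^2-1).$$
As $|\delta|\le\tau$, the event $|v|>\log\tau$ contributes $o(1)$ to $\mathbb EW$. On its complement, $R=m+v_1+o(1)$ and $\delta_1=(1-o(1))b_0$. There, (32) gives the following.

- If $v_1\le1$, then $R\le\tau-1$ and $W=o(1)$.
- If $v_1>1$, then $2m\delta_1-|\delta|^2\ge(1-o(1))\tau b_0$, so $W\ge0$.
- If $v_1\ge\sqrt{3\log\tau}+1$, then $R\ge\tau+1$ and $W\ge\tau^2$.

The last event has probability $\tau^{-3/2-o(1)}$, so $\mathbb EW\ge\tau^{1/2-o(1)}$. Since $Kw''=O(\tau^{-2})$, we conclude that $D''\le-2$ in the window. By (36),
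$$D(m)\le-(m-\mu)^2\quad\text{in the window}.\tag{37}$$
Below the window, $D\le0$ by Lemma 2(a), (34) and $D(0)=0$.

### Step 4: Upper bound

The profile $\tilde b$ of (6) equals $b_0$ on $[0,T]$ and $G$ beyond $T$. In particular $0\le\tilde b\le R$. Define $\tilde D$ as $D$, with $\tilde b$ in place of $b_0$. By (25),
$$\tilde D(m)-D(m)\le\mathbb E_m\big[(|R-m|+1)^2+2;\ R>T\big].\tag{38}$$
We treat four ranges of $m$.

*Below the window.* Since $T\sim2\nu$, (38) gives $\tilde D(0)\le N^{-4+o(1)}\le N^{-3}$. Lemma 2(a) and (34) then give $\tilde D(m)\le N^{-3}$ on this range.

*In the window.* Put $t=m-\mu$. By (23), the right side of (38) is at most $C\tau\varphi(T-m)$. By (29), $\tau\varphi(\tau)\asymp\beta_N$. Hence (37) yields
$$\tilde D(m)\le-t^2+C\beta_Ne^{\tau|t|}.$$
If $|t|\le1/\tau$, this is at most $C\beta_N$. If $1/\tau<|t|\le\sqrt{3\log\tau}$, it is at most $-\tau^{-2}+N^{-1+o(1)}<0$.

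*From the window to $3\tau/2$.* By (32), $R-\tilde b\le\tau+1$ everywhere, and $R-\tilde b\le3\tau/4$ on $[\tau+1,5\tau/3]$. This interval has probability at least
$$Q(\sqrt{\log\tau}+1)-\Pr(|v|>\tau/6)\ge\tau^{-2/3}.$$
Lemma 2(b) gives $\tilde D(m)\le0$.

*Beyond $3\tau/2$.* By (25), $r(\tilde b,m)\le2+\mathbb E_m(\tilde b-m)^2$. We split the expectation into three parts.

- The event $R\le\tau+1$ contributes at most $m^2\Phi(\tau+1-m)=o(1)$.
- The event $R>T$ contributes at most $\mathbb E(|v|+2d/T)^2\le2+o(1)$.
- With $t=m-\mu+1/\tau$, (32) bounds the remaining part by
$$t^2\Phi(T-m)=t^2\Phi(\tau-5/\tau-t)\le H(\tau-5/\tau)=H(\tau)-10+o(1).$$

So $r(\tilde b,m)\le H(\tau)-6+o(1)$. Since $1/w(m)\le1+8/(9\tau^2)$, we get $r/w\le H(\tau)-5\le K$. Hence $\tilde D(m)\le0$.

Combining the four ranges with (26), and using $w\ge1/2$ in the window,
$$d\,\Lambda_N(\widehat{\mathbf x}_{\rm step})\le K+C\beta_N.\tag{39}$$

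We can now compare $K$ with the unrestricted supremum in (16). If $\mu'$ is in or below the window, (35) and Step 3 give $J(\epsilon',\mu')\le K$. Otherwise, use (35) with $\tilde D$ in place of $D$, which is valid for the same reason. Since $\tilde D(0)\le N^{-3}$ and $\tilde D(\mu')\le0$, it gives $J(\epsilon',\mu')\le K+N^{-2}$. Therefore
$$K\le dL_N\le K+N^{-2}.\tag{40}$$

### Step 5: The remainder is sharp

Put
$$\tau_2=\tau+6/\tau,\qquad a_2=a_{\tau_2},\qquad T_2=\mu+\tau_2,\qquad\mu_2=T_2-a_2.$$
Let $\Pi_2=\Pi+\epsilon_2U_{\mu_2}$, where $\epsilon_2=\epsilon f_\mu(T_2)/f_{\mu_2}(T_2)$. By (23), $\epsilon_2\asymp\epsilon\beta_N$.

Write $\alpha=f_0+\epsilon f_\mu$, $\alpha_2=\epsilon_2f_{\mu_2}$ and $b_2=\mu_2A(\mu_2R)$. The Bayes rule of $\Pi_2$ has a profile, by rotational invariance. Completing squares in (25) shows that any profile $b$ has $\Pi_2$-risk at least
$$B(\epsilon,\mu)+\int\big[\alpha(b-b_0)^2+\alpha_2(b-b_2)^2\big]dR.$$
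Minimizing pointwise and restricting the range of integration,
$$\mathcal B(\Pi_2)\ge B(\epsilon,\mu)+\int_\tau^{T_2}\frac{\alpha\alpha_2}{\alpha+\alpha_2}(b_2-b_0)^2\,dR.\tag{41}$$

On $[\tau,T_2]$, (22) gives $b_2-b_0\ge\tau_2-a_2-1/\tau$. It also gives
$$\frac{d}{dR}\log\frac{f_{\mu_2}}{f_\mu}=\mu_2A(\mu_2R)-\mu A(\mu R)\ge\frac\tau2.$$
Since $\alpha_2=\epsilon f_\mu$ at $T_2$, it follows that $\alpha/(\alpha+\alpha_2)\ge1-e^{-\tau(T_2-R)/2}$.

By (23), $f_{\mu_2}(T_2-t)\le(1+o(1))\varphi(a_2)e^{a_2t}$ on this range. As $\varphi(a_2)=2/\tau_2$,
$$\int_\tau^{T_2}e^{-\tau(T_2-R)/2}f_{\mu_2}\,dR\le(4+o(1))\tau^{-2}.$$
Moreover, $\Pr_{\mu_2}(R<\tau)$ is exponentially small, so (24) gives
$$\Pr\nolimits_{\mu_2}(\tau\le R\le T_2)\ge\Phi(a_2)-(\tfrac12+o(1))\tau^{-2}.$$
Inserting these estimates into (41) and using Lemma 1,
$$\frac{\mathcal B(\Pi_2)-B(\epsilon,\mu)}{\epsilon_2}\ge\Big(\tau_2-a_2-\frac1\tau\Big)^2\Big(\Phi(a_2)-\frac5{\tau^2}\Big)=H(\tau_2)-7+o(1)=H(\tau)+5+o(1).$$
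By (34), this exceeds $K(1+1/N)+1$.

For $\Pi$, the ratio in (30) equals $K$, and its denominator is $(1+o(1))\epsilon$ by (33). Passing to $\Pi_2$ adds at most $\epsilon_2(1+1/N)$ to the denominator. Thus
$$d\,\Lambda_N^*\ge K+(1-o(1))\,\epsilon_2/\epsilon\ge K+C^{-1}\beta_N.\tag{42}$$

Since $N^{-2}=o(\beta_N)$, (39), (40) and (42) prove (17). Combining them with (34) and (15) proves (18). ∎
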